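# Scale-Invariant Splitting Criteria Slow Down Random Forests for High-Dimensional Count Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random forests for counts are often grown with the deviance of the assumed distribution, in the expectation that the true likelihood chooses the best splits. This study determines how the splitting criterion affects prediction risk in sparse high-dimensional models with uniform predictors. For a single greedy tree and a smooth monotone mean, the criterion hardly matters: averaged over node sizes, the asymptotic risks of any two criteria differ by less than 8.3%. For a forest, the criterion changes the exponent of the convergence rate. In log-linear models with at least five active predictors and enough candidate features per node, we classify the analytic criteria whose working coefficient of variation decreases with the mean. The power deviances, which include squared error and the Poisson deviance, are slow, and every other criterion is polynomially faster. In particular, on exactly Poisson data, an honest Negative Binomial forest beats an honest Poisson forest of any depth by a power of the sample size. Under the identity link, the Poisson deviance beats squared error in the same sense. The gap proved between the exponents is positive but small.

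**Keywords:** count regression; random forest; splitting criterion; Tweedie deviance; convergence rate

**MSC:** 62G08; 62G20; 62J12

## 1. Introduction

Counts with many candidate predictors arise in genomics, epidemiology and insurance, and regression trees [1] and random forests [2] are common tools for predicting them. Their user must choose a splitting criterion. The usual candidates are squared error, the Poisson deviance, the Negative Binomial (NB) deviance, and squared error on the logarithm of the count.

There are two opposite views of this choice. Breiman et al. [1] reported that trees are rather insensitive to the splitting rule, and Raileanu and Stoffel [3] found that the Gini and entropy rules seldom disagree. Olaniran et al. [4], who proposed Poisson and NB forests for high-dimensional counts, argued that the deviance dominates squared error on both the raw and the logarithmic scale. Their argument compares gains at one node and does not compare risks. Kearns and Mansour [5] gave criterion-dependent upper bounds on the size of classification trees, and Bourel [6] studied consistency for general Bregman criteria.

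Risk bounds for greedy trees and forests treat one criterion at a time. Consistency is known for additive models [7,8], and polynomial rates are known under sufficient impurity decrease [9,10]. Xu, Cai and Tan [11] obtained nearly minimax pointwise rates, and Tan, Agarwal and Yu [12] proved lower bounds for honest trees.

The effect of averaging is best understood for simplified forests. When cut points are drawn independently of the data, averaging can reduce the order of the bias [13,14]. Forests with midpoint cuts were analyzed by Klusowski [15] and, with population-greedy choice of the coordinate, by Mei et al. [16,17]. These models leave out the small displacements by which one criterion's cuts differ from another's.

The objective of this study is to compare criteria by their risk, with both coordinates and cut points chosen from the sample. We obtain three conclusions.

- **A single tree is insensitive to the criterion**, up to an explicit universal constant (Theorem 1).
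- **A forest is not.** Under the log link, the slow criteria are exactly the scale-invariant ones, that is, the power or Tweedie deviances (Theorems 2–4).
- **The true likelihood can be a polynomially worse choice than a wrong one** (Corollary 1).

To our knowledge, no published result separates the convergence exponents of two splitting criteria. The reason for the separation is a symmetry. In a log-linear model, restricting the other predictors multiplies the mean along a given coordinate by a constant. A power deviance ignores this constant, so all trees cut on nearly the same grid, and their biases cannot cancel. Under any other criterion, the cuts depend on the order in which the coordinates were split. Feature subsampling randomizes this order.

## 2. Mathematical Foundation

### 2.1. Model Specification and Splitting Criteria

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb N_0$ and estimate $\mu(x)=\mathbb E[Y\mid X=x]$. The risk is $\mathbb E\|\hat\mu-\mu\|^2$, with the norm of $L^2([0,1]^p)$.

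#### 2.1.1. Splitting Criteria

Let $V$ be a positive real-analytic *working variance* on $(0,\infty)$, and let $\phi''=1/V$, with $\phi(0)=\phi(0+)$ finite. Splits are computed from $Z=Y$. For Poisson responses we also allow $Z=\ln(1+Y)$. A split that sends a fraction $\hat\pi$ of a node $A$ to the left has gain

$$\hat G=\hat\pi\,\phi(\bar Z_L)+(1-\hat\pi)\,\phi(\bar Z_R)-\phi(\bar Z_A).\tag{1}$$

The choices $V(y)=1$, $y$ and $y+y^2/\theta$ give squared error, the Poisson deviance and the NB deviance.

#### 2.1.2. Forest Construction

Each tree uses observation weights $\omega_l$, which are either all one or bootstrap multiplicities. At each node it draws a uniform subset of mtry coordinates, called the *mask*. It maximizes (1) over splits on these coordinates that leave at least a fraction $\alpha\in(0,1/2)$ of the node's weight on each side. This enforces the balance assumption of [4]. Ties are broken by a fixed rule. Growth stops at depth $k$, or when no split is admissible.

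In an *ordinary* tree, a leaf predicts the weighted mean of its raw counts. In an *honest* tree, it predicts the mean count of an independent second sample of size $n$, or zero if it contains no such observation. The forest averages $B\le\infty$ independently randomized trees. Results cover both versions unless stated otherwise.

#### 2.1.3. Assumptions

- **(A1) Design:** $X$ is uniform on $[0,1]^p$, and $\ln p\le n^{o(1)}$.
- **(A2) Response:** Given $X$, the count $Y$ is Poisson, or NB with fixed dispersion. Its mean is a fixed function of the coordinates in $S=\{1,\dots,s\}$. It is positive and smooth near $[0,1]^s$, and $\partial_j\mu$ has no zero for $j\in S$.

The algorithm does not know $S$. Put

$$m(x)=\mathbb E[Z\mid X=x],\qquad I_j=(\partial_jm)^2/V(m).$$

Since $m$ is a smooth function of $\mu$ with positive derivative, $I_j$ equals $(\partial_j\mu)^2$ times a positive factor common to all $j$.

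A box $A$ has volume $|A|$, center $\bar x$, side lengths $w_j$, and $D=\max_{j\in S}w_j$. Define

$$\nu=\frac{n}{\ln^5(np)},\qquad h_0=\nu^{-1/(s+2)},\qquad k_0=s\log_2\frac1{h_0},\qquad \xi(A)=\Big(\nu|A|\min_{j\in S}w_j^2\Big)^{-1/3}.$$

Up to logarithms, $h_0^2$ is the oracle rate $n^{-2/(s+2)}$ sought in [4], and $k_0$ is the corresponding depth. Constants $c,C$ may depend on all fixed parameters, but not on $n$, $p$ or the node. All statements are for large $n$.

### 2.2. Theoretical Properties of a Single Tree

#### 2.2.1. Analysis of One Split

The first lemma is a form of adaptive concentration [18]. Write $\hat\mu_T$ for a tree's prediction and $\bar\mu_T(x)$ for the mean of $\mu$ over the leaf containing $x$.

**Lemma 1** (Uniform concentration). *There is an event $\mathcal E$, not depending on $V$ or the masks, with probability at least $1-n^{-5}$, on which the following holds for both samples. All counts are at most $\ln^2n$, and*

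$$\Big|\frac1n\sum_l\omega_lg_l\mathbf 1_A(X_l)-\mathbb E[g\mathbf 1_A(X)]\Big|\le\sqrt{|A|/\nu}+1/\nu\tag{2}$$

*for $g\in\{1,Y,Z\}$ and all boxes restricted in at most $2\log_2n$ coordinates. On $\mathcal E$, a tree with $N$ such leaves satisfies*

$$\|\hat\mu_T-\bar\mu_T\|^2\le CN\ln^4n/\nu.\tag{3}$$

*The factor $\ln^4n$ can be omitted if all leaves have volume at least $16/\nu$.*

**Proof.** All counts and weights are at most $\ln^2n$, except with probability $o(n^{-5})$. Condition on the weights. There are at most $\exp(C\ln n\ln(np))$ boxes of the stated kind with endpoints in $n^{-2}\mathbb Z$. Since $\mathbb E[g^a\mid X]\le C^aa!$, Bernstein's inequality and a union bound give (2) for these boxes with $cn/\ln^4(np)$ in place of $\nu$. Since $g\ge0$, inner and outer approximation gives (2) for the other boxes.

A leaf of volume at least $16/\nu$ contributes at most $C/\nu$ to (3), by (2). A smaller leaf contributes at most $C\ln^4n/\nu$. □

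By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $O(n^{-2})$ to every risk below.

Let $G(\tau)$ be the population version of (1) for a cut at relative position $\tau$ in side $j\in S$ of $A$. Put $H=G/w_j^2$.

**Lemma 2** (Population split). *On $[\alpha/2,1-\alpha/2]$ we have $c\le H\le C$. There is $w_0>0$ such that, if $w_j\le w_0$, then $H''\le-c$ on this interval, and its maximizer $\tau^*\in(\alpha,1-\alpha)$ satisfies*

$$\tau^*=\frac12+\frac{w_j}{24}\,\partial_j\ln I_j(\bar x)+O(w_jD^2),\qquad H(\tau^*)=\frac{I_j(\bar x)}{32}+O(D).\tag{4}$$

**Proof.** Let $\bar m,m_L,m_R$ be the means of $m$ over the node and its children, and put $F=\tau(\bar m-m_L)$. Then $m_L=\bar m-F/\tau$ and $m_R=\bar m+F/(1-\tau)$. Taylor's formula gives

$$G=F^2Q(\tau,\bar m,F),\qquad Q(\tau,\bar m,0)=\frac{\phi''(\bar m)}{2\tau(1-\tau)},\tag{5}$$

with $Q$ smooth and positive. Since $\partial_jm$ has a fixed sign, $|F|\asymp w_j$. This proves the first claim.

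Write the points of the box as $(\bar x_i+w_iz_i)_i$ with $|z_i|\le1/2$. Then $F/w_j$ and $H$ are smooth in $(\tau,\bar x,w)$, including at zero and negative widths. At $w_j=0$, $H$ is a positive multiple of $\tau(1-\tau)$. This gives concavity and a smooth maximizer for small $w_j$.

Changing the sign of $w_j$ replaces $\tau$ by $1-\tau$, and changing the sign of another width has no effect. Hence $(\tau^*-1/2)/w_j$ is smooth and even in every width. It therefore equals its value at $w=0$ up to $O(D^2)$.

To find that value, set the other widths to zero and let $\rho=\tau-1/2$. With derivatives evaluated at the center,

$$\Delta:=m_R-m_L=\tfrac12w_j\partial_jm+\tfrac16\rho w_j^2\partial_j^2m+O(w_j^3),$$

$$G=\tfrac12\tau(1-\tau)\Delta^2\big(\phi''+\tfrac23\rho\Delta\phi'''+O(w_j^2)\big).$$

Thus $H=\frac18I_j(\frac14-\rho^2)(1+\frac13\rho w_j\partial_j\ln I_j)+O(w_j^2)$, with a smooth remainder. Differentiating in $\rho$ gives (4). □

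The next lemma is a uniform version of the cube-root rate for cut points [19].

**Lemma 3** (Empirical split). *Work on $\mathcal E$. Let $A$ be restricted in at most $\log_2n$ coordinates, and let $\xi=\xi(A)$ be below a small constant.*

*(a) Admissible cuts exist, and they have $\tau\in[\alpha/2,1-\alpha/2]$. For $j\in S$, their gains satisfy $\hat G=w_j^2(H+O(\xi))$.*

*(b) If the mask meets $S$, an active coordinate is chosen. Its side is at least $c$ times as long as every active side in the mask.*

*(c) Suppose that, for some $\tau^*$,*

$$H'(\tau)(\tau^*-\tau)\ge c(\tau^*-\tau)^2\quad\text{on }[\alpha/2,1-\alpha/2].\tag{6}$$

*Then the best empirical cut on $j$ is within $C\xi$ of the projection of $\tau^*$ onto $[\alpha,1-\alpha]$. Condition (6) holds when $w_j\le w_0$.*

**Proof.** Put $e=(\nu|A|)^{-1/2}=\xi^{3/2}\min_{i\in S}w_i$. Formula (5) also gives $\hat G$, with $(\tau,\bar m,F)$ replaced by $(\hat\pi,\bar Z_A,\hat\pi(\bar Z_A-\bar Z_L))$. By (2), the two triples differ by $O(e)$. So the admissible positions form an interval with endpoints $\alpha+O(e)$ and $1-\alpha+O(e)$, and (a) follows. For an inactive coordinate, $F=0$ and $\hat G=O(e^2)$. Together with Lemma 2, this proves (b).

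For (c), apply (2) to the slab between two positions at distance $d$. The difference of the triples changes by $O(e\sqrt d+e^2)$ between these positions. By (5), $H$ is a function of $(\tau,\bar m,F/w_j)$ with bounded first and second derivatives. Hence $\hat G/w_j^2-H$ changes by $O(\xi^{3/2}\sqrt d+\xi^3)$.

Compare the empirical maximizer with the admissible position nearest to $\tau^*$, taking a limit if necessary. If they are at distance $d$, then (6) gives $cd^2\le C(\xi^{3/2}\sqrt d+\xi^3)$. Thus $d\le C\xi$. □

#### 2.2.2. Insensitivity to the Criterion

In this subsection only, take mtry $=p$ and use the stopping rule of [4]: a node is split when its weight is at least $k_n$. Let $R(k_n)$ be the risk of one tree, and put

$$R^*(k_n)=\frac s{12}\Big(\frac{k_n}n\Big)^{2/s}\int\prod_{j\in S}|\partial_j\mu|^{2/s},\qquad \bar R=\frac1s\int_0^s\frac{R(2^yk_n)}{R^*(2^yk_n)}\,dy.$$

The benchmark $R^*$ does not involve the criterion.

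**Theorem 1** (Insensitivity of a tree). *Assume (A1), (A2), $k_n/n\to0$ and $k_n/(nh_0^s)\to\infty$. For every criterion,*

$$4^{-1/s}-o(1)\le R(k_n)/R^*(k_n)\le1.27.$$

*For any two criteria,*

$$\limsup\ \bar R_1/\bar R_2\le\frac3{4\ln2}<1.083.$$

**Proof.** Let $v=k_n/n$. By (2), a node that is split has volume at least $v(1-o(1))$. Lemma 3 and induction show that only active coordinates are split, that the active sides of each node are comparable, and that $\xi\to0$ uniformly. The last cut is nearly central, so leaf volumes lie between $v/2$ and $v$, up to factors $1+o(1)$. By Lemma 1, the estimation error is $O(1/(v\nu))=o(v^{2/s})$.

Put $z_j=\log_2(w_j|\partial_j\mu(\bar x)|)$. The variance of $\mu$ on a leaf is $(1+o(1))\sum_j4^{z_j}/12$. By Lemmas 2 and 3, each of any fixed number of final splits subtracts one from the largest $z_j$, up to $o(1)$. The range of the $z_j$ is bounded, so at the leaf it is at most $1+o(1)$.

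For numbers in $[1,4]$, the inequality $4^z\le1+3z$ on $[0,1]$ bounds the ratio of the arithmetic to the geometric mean by $\max_{0\le z\le1}(1+3z)4^{-z}<1.27$. This ratio is at least one. Integrating over the leaves proves the first claim.

For the second, fix $x$ and let $y$ vary. Up to $o(1)$, the shapes of the nodes containing $x$ repeat with period $s$. Center and order the values at one such node, so that

$$z_1\ge\dots\ge z_s\ge z_1-1,\qquad \textstyle\sum_jz_j=0.$$

After $a<s$ further splits, the ratio of means is $s^{-1}\sum_j4^{z_j-\mathbf 1\{j\le a\}+a/s}$. Summing over $a$ shows that the normalized error at $x$, averaged over $y$, is a constant depending only on $s$ times

$$f(z)=s^{-1}\textstyle\sum_j4^{z_j+j/s},$$

up to $o(1)$. The inequality of means gives $f\ge4^{(s+1)/(2s)}$. The vertices of the simplex of possible $z$ are the $s$ shapes in the cycle through $z=0$, and $f$ has the same value at all of them. By convexity, $f\le f(0)$. Finally,

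$$f(0)\,4^{-(s+1)/(2s)}\le\int_{-1/2}^{1/2}4^y\,dy=\frac3{4\ln2}.\qquad\square$$

### 2.3. Theoretical Properties of the Forest

#### 2.3.1. Model and Further Assumptions

- **(A3) Generalized linear mean:** $s\ge5$, and $\mu=e^u$ or $\mu=u$, where $u(x)=\beta_0+\sum_{j\in S}\beta_jx_j$ and all $\beta_j\ne0$ for $j\in S$.

Under (A3), $m$ is an analytic function of $u$, and

$$I_j=\beta_j^2e^{\ell(u)},\qquad \ell(u)=\ln\frac{m'(u)^2}{V(m(u))}.$$

**Definition 1** (Rigid and curved criteria). *A criterion is* rigid *if $Z=Y$ and either $\mu=e^u$ and $V(y)\propto y^a$ with $a<2$, or $\mu=u$ and $V$ is constant. It is* curved *if, on the range of $u$, $\ell'$ has no zero and $\ell''$ is not identically zero.*

Fix an integer $r\ge1$. For a curved criterion, take $r$ at least as large as the multiplicity of every zero of $\ell''$ on the range of $u$.

- **(A4) Feature subsampling:** $p\to\infty$ and mtry$/p\to1-\eta\in(0,1)$, where $rs^3\eta^{s-2}\le\varrho$. Here $\varrho>0$ is a small constant depending only on $\alpha$.

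For given $r$, this allows every $s\ge5$ when $\eta$ is small, and the customary mtry $=p/3$ when $s$ is large. The gap between the exponents will be

$$\delta=10^{-6}\eta^2/(rs).$$

The proofs use

$$\sigma=50\delta,\quad \Omega=h_0^{-\varepsilon\sigma},\quad d_t=2^{-t/s},\quad \xi_t=(h_0/d_t)^{(s+2)/3},\quad k_1=\lfloor k_0-12\log_2\Omega\rfloor,$$

where $\varepsilon>0$ is a sufficiently small absolute constant. We write $a\preceq b$, or $a=\tilde O(b)$, when $|a|\le C\Omega^{C_0}b$ with $C_0$ absolute and independent of $\varepsilon$. This notation absorbs powers of $\ln(np)$.

The prediction at $x$ depends only on the masks along the path of $x$. The infinite forest is therefore unchanged if all nodes of a level share one mask, and we adopt this convention. Probabilities $\mathbb P_T$ and expectations $\mathbb E_T$ refer to the masks, with the data and weights fixed in $\mathcal E$.

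#### 2.3.2. Shape of the Cells

Let $k\le k_0$. Call a node *reliable* if $\xi(A)\le1/k_0$. Follow the path $A_0,A_1,\dots$ of $x$ until level $k$ or the first unreliable node. At a node of this stopped path, let $K_j$ count the preceding splits on $j\in S$, and let $M$ count the preceding masks that miss $S$.

Define $\zeta(A)$ as $M\log_2(1/\alpha)$ plus the largest range of $(K_j)_{j\in S}$ at $A$ or an ancestor. Let $\zeta(x)$ be its final value. A node of the stopped path is *regular* if $2^{\zeta(A)}\le\Omega$.

The balancing of split counts was studied for midpoint forests in [17]. We use an exponential potential of the kind employed for balanced allocations [20].

**Lemma 4** (Regular cells). *Assume (A1)–(A4) and $k\le k_1$. A regular node at level $t$ is reliable and satisfies*

$$c\,2^{-\zeta(A)}d_t\le w_j\le C\,2^{\zeta(A)}d_t\quad(j\in S),\qquad \xi(A)\le C\,2^{\zeta(A)}\xi_t.\tag{7}$$

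*Every leaf has $D\le Ck_04^{\zeta(x)}d_k$. Uniformly in $x$,*

$$\mathbb E_T2^{\zeta(x)}\le\Omega^{1/(2s)},\qquad \mathbb E_T\big[16^{\zeta(x)};\ \text{the leaf of $x$ is not regular}\big]\le h_0^{10\sigma}.\tag{8}$$

**Proof.** By Lemmas 2 and 3, a reliable split on $j\in S$ multiplies $w_j$ by a factor in $[\alpha/2,1-\alpha/2]$ that equals $\frac12+O(w_j+\xi)$. These errors have bounded sum along a path, so $w_j\asymp2^{-K_j}$. Also $\sum_jK_j=t-M$ and $|A|\ge c2^{-t}\alpha^M$. This proves (7) on the whole stopped path.

Since $\xi_{k_1}\le\Omega^{-4}$, regular nodes are reliable. If the path becomes unreliable at level $t$, then (7) and $\xi_t\le h_0/d_t$ give $d_t\le Ck_02^\zeta h_0$. The bound on $D$ follows.

It remains to prove (8). By Lemma 3(b), there is a constant $b\ge1$ such that the chosen $K_j$ exceeds the smallest count in the mask by at most $b$. Put

$$\Phi=b\ln\sum_je^{K_j/b}+b\ln\sum_je^{-K_j/b}.$$

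This exceeds the range of $K$ by an amount in $[0,2b\ln s]$. Order $S$ by increasing $K_j$, and let $\pi^\pm$ be the probability vectors proportional to $e^{\pm K_j/b}$. If $N$ is the first coordinate in the mask, then

$$\Delta\Phi\le5\pi_N^+-\pi_N^-/5.$$

If the mask misses $S$, then $\Delta\Phi=0$.

Fix $L\ge5$. We claim that, for small $\varrho$, the conditional expectation of $e^{L\Delta\Phi}$ is at most one when the range is large. Since $\pi_j^+\pi_j^-\le e^{-\mathrm{range}/b}$, every limit of $(\pi^-,\pi^+)$ as the range grows has disjoint supports. By monotonicity, such a limit is a mixture of pairs that are uniform on the first $a$ and the last $a'$ coordinates, with $a+a'\le s$. Also $\mathbb P_T(N>a)\to\eta^a$. By convexity and compactness, it suffices to show

$$\eta^{s-a'}(e^{5L/a'}-1)<(1-\eta^a)(1-e^{-L/(5a)}).$$

The right side is at least $(1-\eta^a)/(2a)$.

- If $a'\le s/2$, the left side is at most $e^{5L}\eta^{s/2}\le e^{5L}\sqrt\varrho/s$. The right side is at least $1/(4s)$.
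- If $a'>s/2$, the left side is at most $2e^{5L}\eta^a/s$. The right side is at least $\eta^a\ln(1/\eta)/2\ge\eta^a\ln(1/\varrho)/(2s)$.

This proves the claim. Along the stopped path, $\mathbb E_Te^{L\Phi}$ therefore increases by at most $C$ per level, so $\mathbb E_T\max_te^{L\Phi}\le Ck_0^2$.

A mask misses $S$ with probability at most $2\eta^s$, so $\mathbb E_T\alpha^{-LM}\le\exp(2\alpha^{-L}\eta^sk_0)$. Apply both bounds with $2L$ and use the Cauchy–Schwarz inequality. By (A4), for $\varrho$ small in terms of $L,\varepsilon,\alpha$,

$$\mathbb E_T2^{L\zeta(x)}\le Ck_0\exp(\alpha^{-2L}\eta^sk_0)\le\Omega^{1/(2s)}.$$

Taking $L=5+10/\varepsilon$ and applying Markov's inequality gives (8). □

#### 2.3.3. Lower Bound for Rigid Criteria

**Theorem 2** (Rigid forests are slow). *Assume (A1)–(A4), and let the criterion be rigid. For every $B$,*

$$\mathbb E\|\hat\mu-\mu\|^2\ge n^{-(2+\delta)/(s+2)}.$$

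*This holds at every depth for the honest forest, and at every depth $k\le(1-\delta)k_0$ for the ordinary forest.*

**Proof.** By Jensen's inequality, we may take $B=\infty$. Note that $(1-\delta)k_0\le k_1$.

*Step 1: the best population cut depends only on the side being cut.* For the identity link, $H\propto\tau(1-\tau)$, so $\tau^*=1/2$.

For the log link, let $b=\beta_jw_j$, and assume $b>0$ by reflection. Let $m_\tau$ be the mean of $\mu$ over the cutting face. Differentiation gives

$$G'(\tau)=\int_{m_L}^{m_R}\frac{y-m_\tau}{V(y)}\,dy\ \propto\ m_\tau^{2-a}\int_{m_L/m_\tau}^{m_R/m_\tau}(y-1)y^{-a}\,dy.$$

The limits of the last integral are $\int_0^1e^{-b\tau z}dz<1$ and $\int_0^1e^{b(1-\tau)z}dz>1$. Both have negative derivative in $\tau$, and hence so does the integral. It is positive at $\tau=0$ and negative at $\tau=1$. It therefore has a unique zero $\tau^*(b)$, which is simple.

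By Lemma 2 for small $b$, and by compactness otherwise, $\tau^*$ is Lipschitz and (6) holds uniformly.

*Step 2: all regular leaves lie on one grid.* Let $k\le k_1$ and $h=d_k$. In each active coordinate, divide $[0,1]$ recursively at $\tau^*$ projected onto $[\alpha,1-\alpha]$. The intervals of generation $a$ have length $\asymp2^{-a}$.

Along a regular path, compare side $j$ with the grid interval reached by the same turns. By Lemma 3(c), a split changes the endpoint error $e$ to at most $(1+Cw_j)e+Cw_j\xi(A)$. The products $d_t\xi_t$ increase geometrically. By (7), the final error is at most

$$C\Omega^2h\xi_k\le Ch\Omega^{-2}.$$

Regular leaves have $K_j\le a_*:=\lceil k/s+\log_2\Omega\rceil$, and intervals of generation $a_*$ have length $\asymp h/\Omega$. Call a product of their middle thirds a *core*. For fixed inactive coordinates, a regular leaf that meets a core contains it.

*Step 3: the bias.* Let $\mathcal R_x$ be the event that $\mathcal E$ holds and the leaf of $x$ is regular. Averaging over masks and weights, put

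$$F(x)=\mathbb E[\hat\mu_T(x);\mathcal R_x\mid\text{data}],\qquad P(x)=\mathbb P(\mathcal R_x\mid\text{data}).$$

For fixed inactive coordinates, both are constant on each core. With probability tending to one, $P\ge1/2$ everywhere. The cores have total volume $3^{-s}$ and $|\partial_1\mu|\ge c$, so

$$\mathbb E\|F-P\mu\|^2\ge ch^2\Omega^{-2}.$$

The rest of $\hat\mu-\mu$ is the average of $(\hat\mu_T-\mu)\mathbf 1_{\mathcal R_x^c}$. Bound its approximation part by Lemma 4. Bound its estimation part by the Cauchy–Schwarz inequality, (3), (8) and $2^k/\nu\le h^2$. Its mean squared norm is then at most $Ch^2h_0^{10\sigma}\ln^4n=o(h^2\Omega^{-2})$. Hence the risk is at least $ch_0^2\Omega^{-2}$.

*Step 4: deeper honest forests.* Let $k>k_1$. As in [21], we bound the variance by counting the observations that receive weight. Apply Lemma 4 to the first $k_1$ levels. With probability tending to one, $2^{s\zeta(x)}\le\Omega$. The leaf of $x$ then lies in a deterministic box $Q_x$ of volume at most $C\Omega2^{-k_1}\le C\Omega^{13}h_0^s$.

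The forest at $x$ is a weighted sum of second-sample counts, and the weights do not depend on those counts. With probability at least $1/3$, the weight outside $Q_x$ is $o(1)$ and $Q_x$ contains at most $2n|Q_x|$ second-sample points. If the weight inside is below a small constant, the conditional bias is bounded away from zero. Otherwise, the Cauchy–Schwarz inequality bounds the conditional variance below by

$$c/(n|Q_x|)\ge c\,\Omega^{-13}h_0^2\,\nu/n.$$

For small $\varepsilon$, the bounds of Steps 3 and 4 imply the theorem. □

#### 2.3.4. Upper Bound for Curved Criteria

Now let the criterion be curved, and set

$$k=\lfloor(1-\sigma)k_0\rfloor,\qquad t_1=\lfloor k/10\rfloor,\qquad t_2=\lfloor3k/20\rfloor,\qquad t_3=\lfloor2k/3\rfloor.$$

Write $h=d_k\asymp h_0^{1-\sigma}$, $d=d_{t_1}\asymp h^{1/10}$ and $\xi_*=\xi_k\asymp h_0^{\sigma(s+2)/3}$. Then

$$k\le k_1,\qquad d\le\xi_*,\qquad d_{t_2}\asymp d^{3/2},\qquad d_{t_3}\asymp h^{2/3},\qquad \xi_{t_3}\le d^3.$$

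By (4), a cut nearly bisects the measure with density $I_j^{1/3}$. This is the cube-root law of quantization theory [22]. For $x\in A$, we therefore define

$$U_j(A,x)=\ln\Big(2^{K_j}\int_{\text{side }j\text{ of }A}e^{\ell(u(z,x_{-j}))/3}\,dz\Big).$$

Taylor expansion gives

$$U_j=K_j\ln2+\ln w_j+\tfrac13\ell(u(x))+\tfrac13\ell'(u(\bar x))\beta_j(\bar x_j-x_j)+O(D^2).\tag{9}$$

**Lemma 5** (Dependence on the order of splits). *Only splits on $i$ change $U_i$. At a reliable node with $D\le w_0$, such a split changes it by*

$$\pm\frac{\beta_iw_i}{12}\,\ell''(u(x))\sum_{j\in S\setminus\{i\}}\beta_j(x_j-\bar x_j)+O(D^3+\xi(A)),\tag{10}$$

*with the plus sign when $x$ goes right.*

**Proof.** The integral in $U_i$ is bisected at the relative position

$$\tfrac12+\tfrac1{24}\beta_iw_i\,\ell'(u(\bar x_i,x_{-i}))+O(w_i^3).$$

There is no quadratic term, by reflection. By Lemmas 2 and 3, the actual cut is at $\frac12+\frac1{24}\beta_iw_i\ell'(u(\bar x))+O(D^3+\xi)$. Let $\Delta=O(D^2+\xi)$ be the first position minus the second. The right child receives the share $\frac12+\Delta(1+O(D))$ of the integral. Take logarithms and expand $\ell'$. □

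Put $v_j=\log_2(|\beta_j|w_j)$. By (4) and Lemma 3(a), a small reliable node splits the available coordinate with the largest $v_j$, up to an error $O(D+\xi)$. Call a cell at level $t_1$ *tied* if, for some $i\ne j$, $v_i-v_j$ is within $\Omega^2\xi_*$ of an integer.

**Lemma 6** (Ties are rare). *For every sequence of masks, the regular tied cells have total volume $\tilde O(\xi_*^{7/8})$.*

**Proof.** Fix $i\ne j$. On a node $A$, consider the affine function

$$\Theta_A(x)=(v_i-v_j)\ln2+\tfrac13\ell'(u(\bar x))\{\beta_i(\bar x_i-x_i)-\beta_j(\bar x_j-x_j)\}.$$

Its slope in $x_i$ is bounded away from zero. By (9), it equals $U_i-U_j+\ln|\beta_i/\beta_j|+O(D^2)$ modulo $\ln2$.

Let $\lambda\in\{\xi_*^{1/8},\xi_*^{1/4},\xi_*^{1/2}\}$. Consider a regular cell tied for $(i,j)$. Let $A\supset A'$ be its ancestors at the first levels where $d_t\le\lambda$ and $d_t\le\lambda^2$. By (7) and (10), $U_i-U_j$ changes by $\tilde O(\lambda^2)$ between $A$ and level $t_1$. So $\Theta_A$ is within $\tilde O(\lambda^2)$ of $(\ln2)\mathbb Z$ on the tied cell, and hence on all of $A'$.

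The points with this property occupy a fraction $\tilde O(\lambda)$ of $A$. Thus the total volume of the ancestors shrinks by the factor $\tilde O(\lambda)$ between the two levels. Multiply the three factors. □

Below a regular untied cell $A$ at level $t_1$, define the *ideal word* as follows. Start with $N_j=0$ for $j\in S$. For each later mask that meets $S$, write down the available $j$ maximizing $v_j(A)-N_j$, and increase that $N_j$ by one. Continue indefinitely with independent masks.

While a path below $A$ stays regular, its scores equal $v_j(A)-N_j+O(\Omega\xi_*)$. The ideal scores differ from one another by at least $\Omega^2\xi_*$. By induction, the active splits on the path follow the ideal word. Consequently, either all leaves below $A$ are regular or none is. In the first case, call $A$ *good*.

The next proof uses an elementary lacunary form of the Littlewood–Offord argument [23].

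**Lemma 7** (Cell widths are spread out). *For $i\in S$ and any measurable function $g$ that does not depend on the masks,*

$$\int\mathbb P_T\Big(A_{t_1}(x)\text{ is good},\ \operatorname{dist}\big(\ln w_i(A_{t_3}(x))-g(x),(\ln2)\mathbb Z\big)\le d^{5/2}\Big)dx\preceq h^{4\sigma}.$$

**Proof.** *Step 1: reduction to the ideal word.* Discard the points with $|\ell''(u(x))|\le d^{1/5}$, which have volume $O(d^{1/(5r)})$. In good cells, also discard points within $d^{7/4}$ of an active face of $A_{t_2}(x)$, which have volume $\tilde O(d^{1/4})$. Both volumes are $\tilde O(h^{4\sigma})$.

Fix $x$ and the first $t_1$ masks, with $A=A_{t_1}(x)$ regular and untied. Bisect $A$ exactly, following the ideal word and keeping the half that contains $x$. Let $W$ be the sum of the main terms of (10) over all splits on $i$ in this infinite sequence of cells.

Suppose that $A$ is good and $x$ was not discarded. Up to level $t_2$, the actual faces are within $\tilde O(d^2)$ of those obtained by exact bisection with the same turns. Hence $x$ makes the same turns in both sequences. After level $t_2$, both the actual increments up to $t_3$ and the terms of $W$ sum to $\tilde O(d^3)$. By (9) and (10),

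$$\ln w_i(A_{t_3}(x))=U_i(A,x)-\tfrac13\ell(u(x))+W+\tilde O(d^3)\pmod{\ln2}.$$

Since $W=o(1)$, it suffices to bound $\mathbb P_T(A\text{ is good},\,W\in J)$ for a fixed interval $J$ of length $4d^{5/2}$.

*Step 2: exchanging adjacent letters.* Cut the ideal word into consecutive pairs, and put $q=\frac1{10}\log_2(1/d)$. A pair is a *$j$-switch* if its letters are $i$ and $j\ne i$, and $N_i,N_j\le q$ just before it. Condition on the vector $N$ after every pair. This determines the switches. By the Markov property, the orders within the pairs are conditionally independent.

The probability of choosing the coordinate of rank $a$ is asymptotically proportional to $\eta^a$. Choosing the lower-ranked letter first leaves the rank of the other unchanged. Choosing the higher-ranked letter first improves the rank of the other by at most one. The ratio of the probabilities of the two orders thus tends to $1$ or $\eta$. Each order has conditional probability at most $1-\eta/3$.

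Reversing a $j$-switch affects one term of $W$, in which $\bar x_j$ moves by a quarter of side $j$. The change in $W$ has absolute value

$$\tfrac1{48}|\ell''(u(x))|\,2^{v_i(A)+v_j(A)-N_i-N_j}\ge c\,\Omega^{-2}d^{12/5}.$$

Such changes add. For fixed $j$, they decrease by a factor of at least four from each switch to the next. With all other pairs fixed, distinct orderings of the $j$-switches therefore give values of $W$ more than $4d^{5/2}$ apart. At most one lies in $J$. Hence, for every $a$,

$$\mathbb P_T(W\in J,\ \text{there are at least $a$ $j$-switches})\le(1-\eta/3)^a.\tag{11}$$

*Step 3: counting switches.* Consider the first $q'=\lfloor q/4\rfloor$ pairs that contain $i$. If $A$ is good, then before each of them $N_i\le q/2$ and $N_j\le q/2+2\log_2\Omega\le q$.

Given the past, each letter differs from $i$ with probability at least $\eta/2$, because $i$ may be missing from the mask. So the number of these pairs that are not $(i,i)$ stochastically dominates a Binomial$(q',\eta/2)$ variable. It is at least $\eta q'/4$, except with probability $e^{-\eta q'/16}$. In that case, if $A$ is good, some $j$ has at least $\eta q'/(4s)$ switches. By (11), the required probability is at most

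$$e^{-\eta q'/16}+s\,e^{-\eta^2q'/(12s)}\le Ch^{\eta^2/(4800s)}\le Ch^{4\sigma}.\qquad\square$$

**Theorem 3** (Curved forests are faster). *Assume (A1)–(A4), and let the criterion be curved. At depth $k=\lfloor(1-50\delta)k_0\rfloor$ and with $B\ge n$, both the ordinary and the honest forest satisfy*

$$\mathbb E\|\hat\mu-\mu\|^2\le n^{-(2+2\delta)/(s+2)}.$$

**Proof.** Replacing $B$ by infinity changes the risk by $O(\ln^2n/n)$. By Jensen's inequality, it suffices to bound $\|\mathbb E_T\hat\mu_T-\mu\|^2$ for fixed data and weights in $\mathcal E$.

*Step 1: the bias of a tree is a sum of sawtooth functions.* Let $A'$ be a cell at level $t_3$ inside a good cell. All its paths make the same number $n_i$ of further splits on $i$. Put $\lambda=2^{-n_i}w_i(A')$, and let $a_i$ be the left endpoint of side $i$. With $\{\cdot\}$ denoting the fractional part, define on $A'$

$$\psi(x)=(x_i-a_i)/\lambda,\qquad f_{T,i}(x)=\lambda\big(\tfrac12-\{\psi(x)\}\big).$$

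Set $\lambda=\psi=f_{T,i}=0$ outside good cells. Under exact bisection after level $t_3$, $f_{T,i}(x)$ would be the $i$th coordinate of the leaf center minus $x_i$.

The actual faces differ from these ideal ones by

$$\tilde O\Big(\sum_{t_3\le t<k}d_t(d_t+\xi_t)\Big)=\tilde O(h\xi_*).$$

Exclude the points this close to an active face of their leaf, a set of volume $\tilde O(\xi_*)$. At the other points of good cells, Taylor expansion gives

$$\bar\mu_T-\mu=\sum_{i\in S}f_{T,i}\,\partial_i\mu+\tilde O(h\xi_*).$$

On the excluded set and on regular leaves in tied cells, the error is $\tilde O(h)$. Using Lemma 6 for the tied cells and Lemma 4 for the irregular leaves, we obtain

$$\mathbb E_T\Big\|\bar\mu_T-\mu-\sum_if_{T,i}\,\partial_i\mu\Big\|^2\preceq h^2\big(\xi_*^{7/8}+h_0^{10\sigma}\big).\tag{12}$$

*Step 2: the sawtooth functions cancel.* Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$, and use primes for an independent mask sequence. For an integer $a\ne0$,

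$$\|\mathbb E_T[\lambda\,\mathrm e(a\psi)]\|^2=\mathbb E_{T,T'}\int\lambda\lambda'\,\mathrm e\big(a(\psi-\psi')\big)\,dx.$$

On a line parallel to axis $i$, the support of $\lambda\lambda'$ consists of $\tilde O(h^{-2/3})$ intervals on which $\lambda,\lambda'$ are constant and $\psi,\psi'$ are affine.

If $|\ln(\lambda/\lambda')|>d^{5/2}$ on such an interval, then $|1/\lambda-1/\lambda'|^{-1}\preceq h/d^{5/2}\asymp h^{3/4}$. These intervals together contribute $\tilde O(h^{2+1/12})$. The remaining intervals contribute $\tilde O(h^{2+4\sigma})$ on average, by Lemma 7 with $g=\ln\lambda'$ on the support of $\lambda'$.

The Fourier coefficients of $\frac12-\{y\}$ have modulus $1/(2\pi|a|)$, and the constant coefficient is zero. Each $A'$ consists of whole periods, so the terms with $|a|>1/h$ have squared norm $\tilde O(h^3)$. Summing the other terms by the triangle inequality costs a logarithm. Thus

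$$\|\mathbb E_Tf_{T,i}\|^2\preceq h^{2+4\sigma}.\tag{13}$$

*Step 3: the rate.* By (3), (12) and (13), the risk is

$$\tilde O\big(2^k/\nu+h^{2+4\sigma}+h^2h_0^{10\sigma}+h^2\xi_*^{7/8}\big).$$

The first three terms are $O(h_0^{2+\sigma})$. The last has order

$$h_0^{2-2\sigma+7\sigma(s+2)/24}\le h_0^{2+\sigma/24},$$

because $s\ge5$. Since $\sigma/24>2\delta$, a small absolute $\varepsilon$ completes the proof. □

**Remark 1** (Estimated dispersion). *The proof is conditional on the data, and $\mathcal E$ does not involve $V$. For the NB criterion, all constants are uniform over $\theta$ in a compact subset of $(0,\infty)$. Theorem 3 therefore covers any estimate of $\theta$ truncated to such a set, including the global intercept-only estimate of [4].*

### 2.4. Which Splitting Criteria Are Slow?

The condition $yV'(y)<2V(y)$ says that the working coefficient of variation $\sqrt{V(y)}/y$ has negative derivative. It holds for squared error and for the Poisson and NB deviances.

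**Theorem 4** (Classification under the log link). *Assume (A1)–(A4) with $\mu=e^u$, $Z=Y$ and $yV'(y)<2V(y)$ for all $y>0$. Let $R_n(V)$ be the risk of the honest forest with $B\ge n$ trees, minimized over the depth. Then*

$$R_n(V)\ge n^{-(2+\delta)/(s+2)}\quad\text{if $V$ is proportional to a power of $y$},$$

$$R_n(V)\le n^{-(2+2\delta)/(s+2)}\quad\text{otherwise}.$$

**Proof.** Here $\ell(u)=2u-\ln V(e^u)$, so $\ell'>0$. By analyticity, $\ell''$ vanishes on an interval exactly when $V$ is proportional to a power, and the exponent is then below two. So the criterion is rigid in the first case and curved in the second. Apply Theorems 2 and 3. □

**Corollary 1** (The true likelihood does not dominate). *Assume (A1)–(A4), with exactly Poisson responses. Compare honest forests with $B\ge n$, each at its best depth. In each case below, the better criterion has a risk smaller by a factor of at least $n^{\delta/(s+2)}$.*

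1. *Under the log link, the NB deviance with any fixed dispersion beats both the Poisson deviance and squared error.*
2. *Under the log link, squared-error splitting on $\ln(1+Y)$, with raw leaf means, also beats both.*
3. *Under the identity link, the Poisson deviance beats squared error.*

*One may take $r=1$ in cases 1 and 3. The same comparisons hold for ordinary forests tuned over depths $k\le(1-\delta)k_0$.*

**Proof.** The losing criteria are rigid, so it suffices to show that the others are curved.

In case 1, $\ell'=\theta/(\theta+e^u)>0$ and $\ell''<0$. In case 3, $\ell=-\ln u$.

In case 2, differentiating the Poisson expectation gives $m'(u)=\mathbb E[Y\ln(1+1/Y)]$, with the value zero at $Y=0$. The integrand is strictly increasing and bounded by one. Thus $\ell=2\ln m'$ is analytic, has positive derivative, and is bounded above on $\mathbb R$. It cannot be affine. □

## 3. Discussion of Results

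Theorem 1 gives a quantitative form to the observation in [1] that the splitting rule matters little for a tree. It also shows the limits of the local comparison in [4]. Within a small node, the variance weight is nearly the same for all candidate splits, so it rescales their gains without changing the leading-order choice.

A forest is sensitive to the next order. In a cell of width $w$, the criterion moves a cut by about $w^2$. The order of earlier splits moves it by about $w^3$, with a coefficient proportional to $\ell''$. Near the root, these displacements exceed the width of a leaf. They then provide some of the smoothing that purely random forests obtain from random cut points [13,14]. A power deviance under the log link removes the dependence on order exactly. The results thus support the NB forest of [4] for a reason unrelated to overdispersion: its criterion breaks scale invariance.

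Several limitations remain. The exponent $\delta$ is very small and was not optimized, so the theorems establish an asymptotic separation and do not predict its size in finite samples. The lower bound for deep trees is proved only for honest forests. The proofs use independent predictors, balanced splits and, for forests, at least five active predictors. They also take mtry proportional to $p$. With the default mtry $=\log p$ of [4] and $p\ge n$, a path in a balanced tree is offered no active predictor with probability tending to one.

## 4. Conclusions

In the sparse count models studied here, the splitting criterion changes the risk of a greedy tree by a small constant factor, but it changes the convergence exponent of a random forest. Under the log link, the slow criteria in the class considered are exactly the power deviances. They include the Poisson deviance even when it is the true likelihood. Finding the exact exponent for curved criteria, and treating two to four active predictors, remain open.
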